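\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclarePairedDelimiter\iprod{\langle}{\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Y}{\mathcal Y_0}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\pfend}{\hfill$\square$\par\medskip}

\begin{document}

\title{Optimal Convergence Rates for Finite Adaptability\\ via Anisotropic Polyhedral Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a policy with $K$ polyhedral regions, and one decision per region, can approach the fully adjustable policy in a strictly feasible convex problem with $n$ uncertain parameters and $m$ uncertain constraints. Rezaei, Wei and Han proved the rate $O(K^{-\alpha/n})$ for $\alpha$-H\"older data with $\alpha\le1$, which gives $O(K^{-1/n})$ when the data are smooth or affine in the uncertainty. For smoothness of order $\alpha\in(1,2]$, we prove the rate $O(K^{-\alpha/(n+(\alpha-1)\kappa)})$, uniformly over the uncertainty set and hence under every risk measure. Here $\kappa=\min\{n,m\}$ for semialgebraic or, more generally, o-minimal data, and $\kappa=\min\{n,m(m+3)/2\}$ without this restriction. The first exponent is optimal for all $n$, $m$ and $\alpha$, even among policies with arbitrary regions. In particular, the optimal rate for semialgebraic problems with affine uncertainty and $m\le n$ is $K^{-2/(n+m)}$. Optimal decisions and multipliers need not be unique or continuous. We also show that the earlier rate cannot be improved under its own hypotheses, and that axis-parallel partitions cannot in general improve on $K^{-1/n}$.
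\end{abstract}

\section{Introduction}\label{sec:intro}

A planner who must react quickly to uncertain conditions often prepares a short list of responses, with a rule that says when each one applies. Finite adaptability \cite{bc} models this practice by dividing the uncertainty set into $K$ regions and attaching one decision to each. Every additional region has to be computed, checked and maintained. It is therefore useful to know how many regions a given accuracy requires.

Rezaei, Wei and Han \cite[Theorem~1]{rwh} gave a general answer for convex, strictly feasible problems. If the objective and the constraints are uniformly $\alpha$-H\"older in the uncertain parameter $\xi\in\R^n$, with $\alpha\le1$, then $K$ polyhedral regions give an error of $O(K^{-\alpha/n})$ at every realization. The same rate follows for any risk measure. Their regions are the cubes of a uniform grid. For affine uncertainty, the setting of their reformulations and algorithms, accuracy $\eps$ is thus guaranteed with $O(\eps^{-n})$ regions.

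One may hope to do better with long, thin regions. An active constraint loses feasibility or creates costly slack at first order in $\xi$, but it does so in only one direction. In the remaining directions the loss should be of second order. Three difficulties stand in the way. First, smooth data do not give a smooth policy: optimal decisions and multipliers can jump, and the optimal value is in general neither convex nor concave. Second, the thin directions depend on the decision, so they change across the uncertainty set. Third, thin sets with different orientations cross one another, and cutting them into nonoverlapping convex pieces can destroy the saving. This paper resolves these difficulties and makes three contributions.

For upper bounds, we show that $O(\eps^{-(n+m)/2})$ regions suffice when the data are semialgebraic and have Lipschitz gradients in $\xi$, where $m$ is the number of uncertain constraints. When $m$ is small relative to $n$, this is roughly the square root of the earlier count. Theorem~\ref{thm:main} covers every smoothness order $\alpha\in(1,2]$, and gives a weaker dependence on $m$ for data with no algebraic structure. For compact problems, only the constraints that are active at a given realization need to be counted (Corollary~\ref{cor:active}).

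For lower bounds, we show that the semialgebraic exponent is optimal, whatever the shape of the regions (Theorem~\ref{thm:lower}). The same theorem shows that our two departures from \cite{rwh} are needed. No faster rate holds under H\"older continuity alone, and none holds with axis-parallel regions.

For the construction, we attach a norm to each realization, using its near-optimal decisions and multipliers. These norms vary slowly even where the optimal policy jumps. This lets us pass from a cover to a partition at a constant cost.

\subsection{Literature Review}

\begin{table}[t]
\centering\small
\caption{Error guarantees with $K$ prepared decisions.}\label{tab:lit}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\hline
Reference & Criterion & Data & Error & Shown optimal\\
\hline
\cite{kmm} & Worst case & Continuity condition & $o(1)$ & --\\
\cite{gmls} & Uniform & Concave, $n=1$, $m=0$ & $K^{-2}$ & In \cite{gmls}\\
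\cite{rwh} & Uniform & $\alpha\le1$ & $K^{-\alpha/n}$ & Here\\
This paper & Uniform & $1<\alpha\le2$, tame & $K^{-\alpha/(n+(\alpha-1)\min\{n,m\})}$ & Here\\
This paper & Uniform & $1<\alpha\le2$ & $K^{-\alpha/(n+(\alpha-1)\min\{n,m(m+3)/2\})}$ & If $m=0$ or $m\ge n$\\
\hline
\end{tabular}
\par\smallskip
{\footnotesize\emph{Notes.} A uniform bound implies the same bound under every risk measure. Tame problems are defined in Section~\ref{sec:rates} and include all semialgebraic ones.}
\end{table}

Finite adaptability originates with Bertsimas and Caramanis \cite{bc}. Kedad-Sidhoum, Medvedev and Meunier \cite{kmm} corrected the condition under which its robust value converges. For integer recourse, Hanasusanto, Kuhn and Wiesemann \cite{hkw} and Kurtz \cite{kurtz} bound the number of decisions that recover the robust optimum. El Housni and Goyal \cite{eg} show that polynomially many pieces may gain little over a static policy when the problem size grows. The closest result to ours is that of \cite{rwh}. We use its policy class, and its device of restoring feasibility by mixing with a strictly feasible decision. Table~\ref{tab:lit} compares the guarantees.

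Second-order rates are known in two simpler situations. With affine uncertainty and $m=0$, the optimal value is concave, and the exponent $2/n$ is the classical one for approximating convex bodies by polytopes \cite{dudley,bi}. Giesen et al.\ \cite{gmls} obtained it for solution paths with one parameter, and we claim no novelty for this exponent. For a single twice differentiable function, Davydov \cite{davydov} obtained the order $K^{-2/(n+1)}$ with piecewise constants by cutting cubes into slabs orthogonal to the gradient; see also \cite{dks}. Our partition has the same two levels, but it cannot start from cubes or rely on a smooth function to slice. With parameters in the constraints, Nemesch et al.\ \cite{nrtw} give multiplicative approximation schemes for linear programs with one right-hand-side parameter.

Several tools come from geometry. Our local balls play the role that Macbeath regions have in polytope approximation, and we count them by pairing each with a dual body, as is done there \cite{aafm,am}. Slowly varying norms are a device of H\"ormander \cite[Section~1.4]{hormander}. The two counting arguments use Minty's change of variables \cite{minty} and Vitushkin's covering bound for tame sets \cite{yc}.

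Section~\ref{sec:rates} states the upper and lower bounds. Section~\ref{sec:partition} describes the partition, Section~\ref{sec:ext} gives two extensions, and Section~\ref{sec:concl} lists open questions. All proofs are in Appendix~\ref{app:proofs}. We write $|\cdot|$ for the Euclidean norm, $\iprod{\cdot,\cdot}$ for the inner product, and $[m]$ for $\{1,\dots,m\}$. Gradients $\nabla$ and Jacobians $D$ are always taken with respect to $\xi$.

\section{Convergence Rates of Polyhedral Policies}\label{sec:rates}

Let $\Xi\subseteq\R^n$ be nonempty and compact, and let $\Y\subseteq\R^d$ be convex. The cost of a decision $y\in\Y$ is
\[
f(y,\xi):=\begin{cases}g(y,\xi)&\text{if }h_j(y,\xi)\le0\text{ for all }j\in[m],\\+\infty&\text{otherwise.}\end{cases}
\]
Constraints that do not involve $\xi$ are part of $\Y$ and are not counted in $m$. The fully adjustable value function is $\phi(\xi):=\inf_{y\in\Y}f(y,\xi)$, and a policy $\pi:\Xi\to\Y$ has value function $\phi_\pi(\xi):=f(\pi(\xi),\xi)$. As in \cite{rwh}, a risk measure $\mathcal R_\Xi$ is monotone and commutes with the addition of constants, so
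\begin{equation}\label{eq:risk}
0\le\mathcal R_\Xi(\phi_\pi)-\mathcal R_\Xi(\phi)\le\|\phi_\pi-\phi\|_\infty .
\end{equation}

\begin{definition}[Polyhedral Policy]
A \emph{tiling} of a set $Z\subseteq\R^n$ is a finite family of full-dimensional convex polytopes, called tiles, whose interiors are pairwise disjoint and whose union is a neighborhood of $Z$. A \emph{polyhedral policy with $K$ regions} consists of a tiling $Q_1,\dots,Q_K$ of $\Xi$ and decisions $y_1,\dots,y_K\in\Y$. Its regions are $\Xi_k:=\Xi\cap Q_k$, and at $\xi$ it selects $y_k$ for the least $k$ with $\xi\in\Xi_k$.
\end{definition}

Our upper bounds hold for $y_k$ on the whole closed region $\Xi_k$, so the tie-breaking rule plays no role. We keep the convexity and strict feasibility of \cite{rwh} and continue its scale of regularity beyond $\alpha=1$.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[label=(\alph*)]
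\item For every $\xi\in\Xi$, the functions $g(\cdot,\xi)$ and $h_j(\cdot,\xi)$ are convex, and some $y\in\Y$ satisfies $h_j(y,\xi)<0$ for all $j\in[m]$.
\item There are an open convex set $U\supseteq\Xi$, an exponent $\alpha\in(1,2]$ and a constant $L>0$ such that every function $F$ of the form $g(y,\cdot)$ or $h_j(y,\cdot)$, with $y\in\Y$, is differentiable on $U$ and satisfies
\[
|F(\xi)|\le L,\qquad|\nabla F(\xi)|\le L,\qquad|\nabla F(\xi)-\nabla F(\xi')|\le L|\xi-\xi'|^{\alpha-1},\qquad\forall\xi,\xi'\in U.
\]
\end{enumerate}
\end{assumption}

Part (b) holds with $\alpha=2$ if the data are affine in $\xi$ with coefficients bounded on $\Y$. We call the problem \emph{tame} if $\Xi$, $U$, $\Y$ and the graphs of $g$ and $h_j$ are semialgebraic or, more generally, definable in one o-minimal expansion of the real field \cite{vdd}. This includes linear, conic quadratic, semidefinite and polynomial models. By \cite{wilkie}, it also includes models built from these with exponentials, logarithms and real powers.

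\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and set
\begin{enumerate}[label=(\roman*)]
\item $\kappa:=\min\{n,m\}$ if the problem is tame;
\item $\kappa:=\min\{n,m(m+3)/2\}$ otherwise.
\end{enumerate}
There is a constant $C$ such that, for all sufficiently large $K$, some polyhedral policy $\pi_K$ with at most $K$ regions satisfies
\[
0\le\mathcal R_\Xi(\phi_{\pi_K})-\mathcal R_\Xi(\phi)\le\|\phi_{\pi_K}-\phi\|_\infty\le C\,K^{-\alpha/(n+(\alpha-1)\kappa)}
\]
for every risk measure $\mathcal R_\Xi$. Each tile of $\pi_K$ has at most $C$ facets.
\end{theorem}

For such data, the best rate supplied by \cite[Theorem~1]{rwh} is $K^{-1/n}$. The exponent in Theorem~\ref{thm:main} is strictly larger whenever $\kappa<n$. For example, the continuous relaxation of the capital budgeting model in \cite{rwh} has $n=4$ and $m=1$, and its rate improves from $K^{-1/4}$ to $K^{-2/5}$. The next theorem shows what cannot be improved.

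\begin{theorem}\label{thm:lower}
Let $\Xi=[0,1]^n$, let $\mathbb E$ be the expectation under the uniform distribution, and define
\[
e_K:=\inf_{y_1,\dots,y_K\in\Y}\mathbb E\Big[\min_{k\in[K]}f(y_k,\xi)-\phi(\xi)\Big].
\]
\begin{enumerate}[label=(\roman*)]
\item For all $m\ge0$ and $\alpha\in(1,2]$, some tame problem satisfying Assumption~\ref{ass} has
\[
e_K\ge c\,K^{-\alpha/(n+(\alpha-1)\min\{n,m\})}
\]
for a constant $c>0$ and all $K$. For $\alpha=2$, its data can be taken polynomial in $y$ and affine in $\xi$.
\item For every $\alpha\in(0,1]$, some problem with $m=0$, compact $\Y$, and an objective that is convex in $y$ and uniformly $\alpha$-H\"older in $\xi$ has $e_K\ge cK^{-\alpha/n}$ for a constant $c>0$ and all $K$.
\item For some linear problem with $m=1$ satisfying Assumption~\ref{ass}, every polyhedral policy $\pi$ whose $K$ tiles are axis-parallel boxes has $\|\phi_\pi-\phi\|_\infty\ge nK^{-1/n}$.
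\end{enumerate}
\end{theorem}

Part (i) matches Theorem~\ref{thm:main}(i) and shows that smoothness beyond $\alpha=2$ brings no further gain. Part (ii) shows that the rate of \cite{rwh} is optimal under its hypotheses. Part (iii) applies to decision trees with coordinate-wise splits.

\section{Finite Adaptability with Anisotropic Polyhedral Partition}\label{sec:partition}

This section describes the partition behind Theorem~\ref{thm:main}. Let Assumption~\ref{ass} hold, fix a sufficiently small accuracy $\eps\in(0,1)$, and put
\[
\delta:=\eps^{1/\alpha},\qquad\eta:=\eps/\delta=\delta^{\alpha-1},\qquad\text{so that }\delta\le\eta\le1.
\]
Positive constants $C,c,C_0,c_0,\dots$ may depend on the problem, but not on $\eps$ or on the points under consideration. Those without a subscript may change from line to line. The case $m=0$ is included, with $\R^0=\{0\}$ having volume one.

The construction first tiles $\Xi$ by polytopes on which the optimal value is affine up to $O(\eps)$. It then cuts each into $O(\eta^{-m})$ pieces on which one decision suffices.

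\subsection{Local Norms}

We begin by turning the constraints into equalities. Write $h=(h_1,\dots,h_m)$. For $m\ge1$, the function $\inf_{y\in\Y}\max_jh_j(y,\cdot)$ is Lipschitz on $U$ and negative on $\Xi$. Hence there are a compact neighborhood $X\subseteq U$ of $\Xi$ and a number $\sigma\in(0,L]$ such that every $\xi\in X$ has a decision $\bar y_\xi\in\Y$ with $h_j(\bar y_\xi,\xi)\le-\sigma$ for all $j$.

Let $\A$ be the closed convex hull of the maps
\[
\xi\mapsto\big(g(y,\xi),\,h(y,\xi)+s\big),\qquad y\in\Y,\ s\in[0,2L]^m,
\]
under locally uniform convergence on $U$ of the maps and their first derivatives. By the Arzel\`a--Ascoli theorem, $\A$ is compact. We call its elements $a=(a_0,a_h)$ \emph{relaxed decisions}, and write $a^\lambda:=a_0+\iprod{\lambda,a_h}$ for $\lambda\in\R^m$. For $\xi\in X$, define
\[
V_\xi(w):=\min\{a_0(\xi):a\in\A,\ a_h(\xi)=w\},\qquad\psi(\xi):=V_\xi(0).
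\]
A feasible decision together with its slack is a relaxed decision, so $\psi\le\phi$ on $\Xi$. The function $V_\xi$ is convex. Using $\bar y_\xi$ with a suitable slack shows that $|V_\xi(w)|\le L$ for $|w|\le\sigma$. Thus $V_\xi$ has a subgradient at $0$, and we may fix $a^*\in\A$ and $\lambda^*\in\R^m$, both depending on $\xi$, such that
\begin{equation}\label{eq:saddle}
a^*_h(\xi)=0,\qquad a^*_0(\xi)=\psi(\xi),\qquad a^{\lambda^*}(\xi)\ge\psi(\xi)\quad\forall a\in\A.
\end{equation}

\begin{definition}[Local Norm]\label{def:norm}
For $\xi\in X$, the near-optimal multipliers, relaxed decisions and slopes are
\begin{align*}
\Lambda(\xi)&:=\{\lambda\in\R^m:a^\lambda(\xi)+\eta|a_h(\xi)|\ge\psi(\xi)-\eps\ \ \forall a\in\A\},\\
\A(\xi)&:=\{a\in\A:a^\lambda(\xi)\le\psi(\xi)+\eps\ \ \forall\lambda\in\Lambda(\xi)\},\\
P(\xi)&:=\{\nabla a^\lambda(\xi):a\in\A(\xi),\ \lambda\in\Lambda(\xi)\}.
\end{align*}
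The \emph{local norm} at $\xi$ and its balls are
\[
\|u\|_\xi:=\frac{|u|}{\delta}+\frac1\eps\max_{p,p'\in P(\xi)}\iprod{p-p',u},\qquad B(\xi,r):=\{\xi+u:\|u\|_\xi\le r\}.
\]
\end{definition}

By \eqref{eq:saddle}, the closed convex set $\Lambda(\xi)$ contains the Euclidean ball of radius $\eta$ about $\lambda^*$. Testing its definition with $a_h(\xi)=-\sigma\lambda/|\lambda|$ gives $|\lambda|\le1+(2L+1)/\sigma$ on $\Lambda(\xi)$. The set $\A(\xi)$ is compact and convex, and contains $a^*$. Consequently, the sets $P(\xi)$ are nonempty, compact and uniformly bounded, and
\begin{equation}\label{eq:compare}
|u|/\delta\le\|u\|_\xi\le C|u|/\eps .
\end{equation}
In particular, $B(\xi,1)\subseteq X$ for all $\xi\in\Xi$ when $\eps$ is small. Let $\Lambda_0(\xi)$ denote $\Lambda(\xi)$ shrunk by the factor $1/2$ about its centroid. The following stability property takes the place of continuity of the optimal solutions.

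\begin{proposition}\label{prop:stable}
There are constants $c_0\in(0,1]$ and $C_0\ge1$ such that the following hold for all $\xi,\xi'\in X$ with $\|\xi'-\xi\|_\xi\le c_0$, where $\lambda^*$ is the multiplier fixed at $\xi$:
\begin{enumerate}[label=(\roman*)]
\item $\Lambda_0(\xi)\subseteq\Lambda(\xi')$;
\item $|\psi(\xi')-\psi(\xi)-\iprod{p,\xi'-\xi}|\le2\eps$ for all $p\in P(\xi)$;
\item $a^{\lambda^*}(\xi')\le\psi(\xi')+2\eps$ for all $a\in\A(\xi)$;
\item $\|v\|_{\xi'}\le C_0\|v\|_\xi$ for all $v\in\R^n$.
\end{enumerate}
\end{proposition}

\subsection{Two Partition Steps}

By part (iv), small balls that meet have similar shapes. The first step uses this to build a tiling whose size is comparable to that of a packing. We state it for general norms because it is used twice.

\begin{proposition}\label{prop:tile}
Let $Z\subseteq X'\subseteq\R^n$, with $Z$ nonempty and bounded. Let $(N_x)_{x\in X'}$ be norms bounded by a common multiple of $|\cdot|$, and write $B_N(x,t):=\{x+u:N_x(u)\le t\}$. Let $r>0$ and $H\ge1$. Suppose that $B_N(x,r)\subseteq X'$ for all $x\in Z$, and that $N_{x'}\le HN_x$ whenever $x,x'\in X'$ and $x'\in B_N(x,r)$.

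Then there are points $x_1,\dots,x_T\in Z$ with pairwise disjoint balls $B_N(x_i,\rho)$, and a tiling of $Z$ with at most $CT$ tiles. Each tile has at most $C$ facets and lies in some $B_N(x_i,r)$. The constants $\rho\in(0,r]$ and $C$ depend only on $n$, $r$ and $H$.
\end{proposition}

The second step works inside one ball. There, by Proposition~\ref{prop:stable}(iii), every element of $\A(\xi)$ nearly minimizes the Lagrangian. Only the $m$ constraint residuals remain to be corrected, and an $m$-parameter family of relaxed decisions is enough for this.

\begin{proposition}\label{prop:slice}
There is a constant $r\in(0,c_0]$ such that, for every $\xi\in\Xi$, the ball $B(\xi,r)$ has a tiling with at most $C\eta^{-m}$ tiles. Each tile $Q$ has at most $C$ facets, lies in $B(\xi,c_0)$, and admits some $a\in\A$ with
\begin{equation}\label{eq:good}
|a_h(\xi')|\le C\eps,\qquad a_0(\xi')\le\psi(\xi')+C\eps,\qquad\forall\xi'\in Q.
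\end{equation}
\end{proposition}

\subsection{Number of Regions}

It remains to bound the size of a packing. Near a kink of $\psi$, a local ball can have volume as small as $\eps^n$, so comparing volumes in $\R^n$ only recovers the grid bound. Nevertheless, in a tame problem there are no more disjoint balls, up to a constant, than if all had Euclidean radius $\delta$.

\begin{proposition}\label{prop:count}
Fix a constant $\rho\in(0,c_0]$, and let $\xi_1,\dots,\xi_T\in\Xi$ have pairwise disjoint balls $B(\xi_i,\rho)$. Then
\begin{enumerate}[label=(\roman*)]
\item $T\le C\delta^{-n}$ if the problem is tame;
\item $T\le C\delta^{-n}\eta^{-m(m+1)/2}$ in general.
\end{enumerate}
\end{proposition}

Multiplying these bounds by the factor $\eta^{-m}$ of the second step gives the exponents in Theorem~\ref{thm:main}.

\section{Extension to Few Active Constraints and to Two Stages}\label{sec:ext}

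A model may have many uncertain constraints of which few bind at any one realization. The rate then depends only on the latter number.

\begin{corollary}\label{cor:active}
Let Assumption~\ref{ass} hold, let $\Y$ be compact, and let $g$ and $h$ be continuous on $\Y\times\Xi$. Let $I(\xi)$ be the set of indices $j$ such that $h_j(y,\xi)=0$ for at least one decision $y$ that is optimal at $\xi$. Then Theorem~\ref{thm:main} holds with $m$ replaced by $\max_{\xi\in\Xi}|I(\xi)|$ in the definition of $\kappa$.
\end{corollary}

The improvement also passes to problems with a first stage, by the argument of \cite[Corollary~1]{rwh}.

\begin{corollary}\label{cor:two}
Let $z^\star:=\min_{x\in\mathcal X}\{c(x)+\mathcal R_\Xi(\phi_x)\}$, where $\phi_x$ is the fully adjustable recourse value given $x$. Let $z_K$ be the optimal value when the recourse is a polyhedral policy with at most $K$ regions. If the recourse problem of some optimal $x^\star$ satisfies Assumption~\ref{ass}, then
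\[
0\le z_K-z^\star=O\big(K^{-\alpha/(n+(\alpha-1)\kappa)}\big),
\]
where $\kappa$ is given by Theorem~\ref{thm:main} for that recourse problem.
\end{corollary}

\section{Conclusion}\label{sec:concl}

For tame convex problems with data of smoothness $\alpha\in(1,2]$, we have identified the optimal convergence exponent of finite adaptability. With affine uncertainty, each uncertain constraint, up to $n$ of them, contributes a factor $\eps^{-1}$ to the number of regions, and each remaining dimension contributes $\eps^{-1/2}$. Nonoverlapping polytopes with a bounded number of facets attain this order, and in the worst case no other choice of regions does better.

Two questions remain. First, for problems that are not tame and have $1\le m<n$, our bounds do not match: they place the best value of $\kappa$ between $m$ and $\min\{n,m(m+3)/2\}$. Second, our result concerns existence, and its constants depend on the instance and on the dimensions. It would be useful to know whether partitions learned with oblique splits, such as those in \cite{rwh}, can reach the optimal rate efficiently.

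\appendix
\section{Mathematical Proofs}\label{app:proofs}

We prove Propositions~\ref{prop:stable}--\ref{prop:count} first, and then the theorems and corollaries. Two classical facts about a convex body $W\subseteq\R^q$ are used \cite{schneider}.
\begin{itemize}
\item \emph{John's theorem.} There are a point $w$ and an ellipsoid $E$ centered at $0$ with $w+E\subseteq W\subseteq w+qE$. If $W=-W$, one can achieve $E\subseteq W\subseteq\sqrt q\,E$, and then $W\subseteq Q\subseteq qW$ for some parallelotope $Q$.
\item \emph{The centroid inequality.} At the centroid of $W$, an affine function that is nonnegative on $W$ is at least $1/(q+1)$ times its maximum on $W$.
\end{itemize}
All multipliers in the sets $\Lambda(\xi)$ are bounded by one constant. For such $\lambda$, all $a\in\A$ and all $\xi,\xi'\in U$, Assumption~\ref{ass}(b) therefore gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
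|\nabla a^\lambda(\xi')-\nabla a^\lambda(\xi)|&\le C|\xi'-\xi|^{\alpha-1},\\
|a^\lambda(\xi')-a^\lambda(\xi)-\iprod{\nabla a^\lambda(\xi),\xi'-\xi}|&\le C|\xi'-\xi|^\alpha .
\end{aligned}
\end{equation}
For $\xi\in X$, put $p^*:=\nabla(a^*)^{\lambda^*}(\xi)\in P(\xi)$ and define
\begin{align*}
S_\xi(a,\lambda)&:=a^\lambda(\xi)+\eta|a_h(\xi)|-\psi(\xi)+\eps,\\
\Gamma_\xi(a)&:=\max_{\lambda\in\Lambda(\xi)}a^\lambda(\xi)-\psi(\xi)+\eps,\\
[w]_\xi&:=\frac1\eps\max_{\lambda,\lambda'\in\Lambda(\xi)}\iprod{\lambda-\lambda',w},\qquad w\in\R^m .
\end{align*}
Thus $\lambda\in\Lambda(\xi)$ if and only if $S_\xi(\cdot,\lambda)\ge0$ on $\A$. The function $\Gamma_\xi$ is convex, $\Gamma_\xi(a^*)=\eps$, and $\A(\xi)=\{a:\Gamma_\xi(a)\le2\eps\}$. Since $\Lambda(\xi)$ contains a ball of radius $\eta$, the function $[\cdot]_\xi$ is a norm, and
\begin{equation}\label{eq:wnorm}
|w|\le\tfrac{\delta}{2}[w]_\xi .
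\end{equation}
The next lemma is needed for Propositions~\ref{prop:stable} and~\ref{prop:slice}.

\begin{lemma}\label{lem:basic}
Let $\xi\in X$.
\begin{enumerate}[label=(\alph*)]
\item Every $a\in\A$ satisfies $\Gamma_\xi(a)\ge\eps+\eta|a_h(\xi)|$. Moreover, $S_\xi(a,\lambda)\le2\Gamma_\xi(a)$ for $\lambda\in\Lambda(\xi)$, and $S_\xi(a,\lambda)\ge\Gamma_\xi(a)/(2m+2)$ for $\lambda\in\Lambda_0(\xi)$.
\item If $[w]_\xi<1$, then $a_h(\xi)=w$ for some $a\in\A(\xi)$.
\item For all $a\in\A$, $\lambda\in\Lambda(\xi)$ and $u\in\R^n$,
\[
|\iprod{\nabla a^\lambda(\xi)-p^*,u}|\le2\Gamma_\xi(a)\|u\|_\xi,\qquad\eps\,[Da_h(\xi)u]_\xi\le4\Gamma_\xi(a)\|u\|_\xi .
\]
\end{enumerate}
\end{lemma}

\pf{Proof}
(a) Maximizing $a^\lambda(\xi)$ over the ball of radius $\eta$ about $\lambda^*$ and using \eqref{eq:saddle} gives the first inequality. The second follows from the first. The affine function $S_\xi(a,\cdot)$ is nonnegative on $\Lambda(\xi)$, and its maximum there is at least $\Gamma_\xi(a)$. It is therefore at least $\Gamma_\xi(a)/(m+1)$ at the centroid, and at least half of this on $\Lambda_0(\xi)$.

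(b) By \eqref{eq:wnorm}, $|w|<\sigma$ for small $\eps$. Hence $V_\xi$ has a subgradient $-\lambda$ at $w$. With $\beta:=\iprod{\lambda^*-\lambda,w}$, the subgradient inequality and \eqref{eq:saddle} give
\begin{equation}\label{eq:sub}
a^\lambda(\xi)\ge V_\xi(w)+\iprod{\lambda,w}\ge\psi(\xi)-\beta,\qquad\forall a\in\A.
\end{equation}
Suppose that $\beta\ge\eps$, and set $\tilde\lambda:=\lambda^*+(\eps/\beta)(\lambda-\lambda^*)$. Combining \eqref{eq:saddle} and \eqref{eq:sub} gives $a^{\tilde\lambda}(\xi)\ge\psi(\xi)-\eps$ for all $a$, so $\tilde\lambda\in\Lambda(\xi)$. But $\iprod{\lambda^*-\tilde\lambda,w}=\eps$, which contradicts $[w]_\xi<1$. Hence $\beta<\eps$, and $\lambda\in\Lambda(\xi)$.

Taking $a=a^*$ in \eqref{eq:sub} gives $V_\xi(w)+\iprod{\lambda,w}\le\psi(\xi)$. If $a$ attains $V_\xi(w)$, then every $\lambda'\in\Lambda(\xi)$ satisfies
\[
a^{\lambda'}(\xi)=V_\xi(w)+\iprod{\lambda,w}+\iprod{\lambda'-\lambda,w}\le\psi(\xi)+\eps .
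\]
Thus $a\in\A(\xi)$.

(c) Put $t:=\eps/\Gamma_\xi(a)\in(0,1]$ and $b:=(1-t)a^*+ta$. By convexity, $\Gamma_\xi(b)\le2\eps$, so $b\in\A(\xi)$. We have
\[
t\big(\nabla a^\lambda(\xi)-p^*\big)=\big(\nabla b^\lambda(\xi)-p^*\big)-(1-t)\big(\nabla(a^*)^\lambda(\xi)-p^*\big).
\]
Both brackets on the right are differences of elements of $P(\xi)$. Their inner products with $u$ are thus at most $\eps\|u\|_\xi$ in absolute value. Dividing by $t$ proves the first bound. Applying it to two multipliers and subtracting proves the second.
\pfend

\pf{Proof of Proposition~\ref{prop:stable}}
Put $u:=\xi'-\xi$, $\tau:=1/(32(m+1))$ and $\Gamma:=\Gamma_\xi$. Since $|u|\le c_0\delta$, the Taylor remainder in \eqref{eq:taylor} is at most $Cc_0\eps$. Recall that $\Gamma\ge\eps$. By Lemma~\ref{lem:basic}(c), we can therefore choose the constant $c_0$ so that
\begin{equation}\label{eq:move}
|a^\lambda(\xi')-a^\lambda(\xi)-\iprod{p^*,u}|\le\tau\Gamma(a),\qquad\forall a\in\A,\ \lambda\in\Lambda(\xi).
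\end{equation}
Subtracting two instances of \eqref{eq:move}, and then using \eqref{eq:wnorm}, gives
\begin{equation}\label{eq:moveh}
\eps\,[a_h(\xi')-a_h(\xi)]_\xi\le2\tau\Gamma(a),\qquad\eta\,|a_h(\xi')-a_h(\xi)|\le\tau\Gamma(a).
\end{equation}

\emph{Step 1: residuals available at $\xi'$.} The set $W:=\{a_h(\xi'):a\in\A(\xi)\}$ is compact and convex. By Lemma~\ref{lem:basic}(b) and \eqref{eq:moveh}, every point of the open unit ball of $[\cdot]_\xi$ is within distance $4\tau$ of $W$ in that norm. The support function of $W$ is therefore at least $1-4\tau$ times that of the unit ball. Hence
\begin{equation}\label{eq:onto}
\{w:[w]_\xi\le1/2\}\subseteq W.
\end{equation}

\emph{Step 2: an upper bound on $\psi(\xi')$.} By \eqref{eq:moveh}, $[a^*_h(\xi')]_\xi\le2\tau$. By \eqref{eq:onto}, some $b\in\A(\xi)$ has $b_h(\xi')=-a^*_h(\xi')/(4\tau)$. Then $a:=(a^*+4\tau b)/(1+4\tau)$ lies in $\A(\xi)$ and satisfies $a_h(\xi')=0$ and $a^{\lambda^*}(\xi)\le\psi(\xi)+4\tau\eps$. So \eqref{eq:move} yields
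\begin{equation}\label{eq:up}
\psi(\xi')\le a^{\lambda^*}(\xi')\le\psi(\xi)+\iprod{p^*,u}+6\tau\eps .
\end{equation}

\emph{Step 3: part (i).} Let $\lambda\in\Lambda_0(\xi)$ and $a\in\A$. By \eqref{eq:move}, \eqref{eq:moveh}, \eqref{eq:up} and Lemma~\ref{lem:basic}(a),
\[
S_{\xi'}(a,\lambda)\ge S_\xi(a,\lambda)-2\tau\Gamma(a)-6\tau\eps\ge\Big(\frac1{2m+2}-8\tau\Big)\Gamma(a)=\frac{\Gamma(a)}{4m+4}.
\]
Thus $\lambda\in\Lambda(\xi')$. Lemma~\ref{lem:basic}(a), applied at $\xi'$, now gives
\begin{equation}\label{eq:gaps}
\Gamma(a)\le8(m+1)\Gamma_{\xi'}(a),\qquad\forall a\in\A.
\end{equation}

\emph{Step 4: parts (ii) and (iii).} Let $a$ attain $\psi(\xi')$. Then $\Gamma_{\xi'}(a)=\eps$, so $\tau\Gamma(a)\le\eps/4$ by \eqref{eq:gaps}. By \eqref{eq:move} and \eqref{eq:saddle},
\[
\psi(\xi')=a^{\lambda^*}(\xi')\ge\psi(\xi)+\iprod{p^*,u}-\eps/4 .
\]
Together with \eqref{eq:up} and the bound $|\iprod{p-p^*,u}|\le\eps$ for $p\in P(\xi)$, this proves (ii). For $a\in\A(\xi)$, it also gives
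\[
a^{\lambda^*}(\xi')\le\psi(\xi)+\eps+\iprod{p^*,u}+2\tau\eps\le\psi(\xi')+2\eps,
\]
which is (iii).

\emph{Step 5: part (iv).} Let $\lambda'\in\Lambda(\xi')$ and $[w]_\xi\le1/2$. By \eqref{eq:onto}, some $a\in\A(\xi)$ has $a_h(\xi')=w$. By (iii) and \eqref{eq:wnorm},
\[
0\le S_{\xi'}(a,\lambda')\le4\eps+\iprod{\lambda'-\lambda^*,w}.
\]
By symmetry and homogeneity,
\begin{equation}\label{eq:newmult}
|\iprod{\lambda'-\lambda^*,w}|\le8\eps[w]_\xi,\qquad\forall w\in\R^m.
\end{equation}
Now let $a\in\A(\xi')$, so that $\Gamma(a)\le16(m+1)\eps$ by \eqref{eq:gaps}. For $v\in\R^n$, write
\[
\iprod{\nabla a^{\lambda'}(\xi')-p^*,v}=\iprod{\nabla a^{\lambda'}(\xi')-\nabla a^{\lambda'}(\xi),v}+\iprod{\lambda'-\lambda^*,Da_h(\xi)v}+\iprod{\nabla a^{\lambda^*}(\xi)-p^*,v}.
\]
By \eqref{eq:taylor}, the first term is at most $C\eta|v|\le C\eps\|v\|_\xi$ in absolute value. The other two obey the same bound, by \eqref{eq:newmult} and Lemma~\ref{lem:basic}(c). Hence $|\iprod{p-p^*,v}|\le C\eps\|v\|_\xi$ for all $p\in P(\xi')$, which proves (iv).
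\pfend

\pf{Proof of Proposition~\ref{prop:tile}}
If $x,x'\in X'$ and $N_x(x'-x)\le r/H$, then $N_{x'}(x-x')\le r$. The hypothesis then applies in both directions, so $N_x$ and $N_{x'}$ agree within a factor $H$. Call two points of $Z$ \emph{neighbors} if their balls of radius $r/H$ meet. A common point of these balls lies in $X'$, so the norms of neighbors agree within a factor $H^2$.

Put $s:=r/(2nH)$ and $\rho:=s/(2H^2)$. Choose points $x_j\in Z\setminus\bigcup_{i<j}B_N(x_i,s)$ for as long as possible. They are uniformly separated in the Euclidean norm, so the process stops, and the balls $B_N(x_i,s)$, $i\in[T]$, cover $Z$. If $B_N(x_i,\rho)$ met $B_N(x_j,\rho)$ for some $i<j$, we would have $N_{x_i}(x_j-x_i)\le(1+H^2)\rho\le s$, contrary to the choice of $x_j$. So these balls are disjoint.

As $x_j$ ranges over the neighbors of $x_i$, the sets $x_j+\{u:N_{x_i}(u)\le\rho/H^2\}$ are disjoint and lie in $B_N(x_i,(1+H^2)r/H+\rho)$. Comparing volumes shows that $x_i$ has at most $C$ neighbors among the chosen points.

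Choose parallelotopes $Q_i$ with $B_N(x_i,2s)\subseteq Q_i\subseteq B_N(x_i,r/H)$. Cut $Q_i$ along the facet hyperplanes of all $Q_j$ with $j<i$ that meet it. There are at most $C$ such hyperplanes, so this gives at most $C$ full-dimensional pieces, each with at most $C$ facets. For each $j<i$, a piece either lies in $Q_j$ or has interior disjoint from $Q_j$. Keep the pieces that lie in no $Q_j$ with $j<i$. The kept pieces have disjoint interiors. By induction on $i$, their union is $\bigcup_iQ_i$, which is a neighborhood of $Z$.
\pfend

\pf{Proof of Proposition~\ref{prop:slice}}
Fix $\xi\in\Xi$, and drop the subscript from $\|\cdot\|_\xi$ and $[\cdot]_\xi$. By John's theorem, there are a constant $c_1\in(0,1]$ depending only on $m$ and a simplex $\Sigma$ with
\[
\Theta:=\{\theta:[\theta]\le c_1\}\subseteq\Sigma\subseteq\{\theta:[\theta]\le1/2\}.
\]
Apply Lemma~\ref{lem:basic}(b) to the vertices of $\Sigma$ and interpolate. This gives an affine map $\theta\mapsto a_\theta\in\A(\xi)$ on $\Theta$ with $(a_\theta)_h(\xi)=\theta$. The matrix $J_\theta:=D(a_\theta)_h(\xi)$ is affine in $\theta$, with linear part $(J_\theta-J_{-\theta})/2$. The definitions of the two norms give the first of the following bounds, and the second follows from it:
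\begin{equation}\label{eq:J}
[J_\theta u]\le\|u\|,\qquad[(J_\theta-J_{\theta'})u]\le c_1^{-1}[\theta-\theta']\,\|u\|,\qquad\forall\theta,\theta'\in\Theta .
\end{equation}

Put $r:=\min\{c_0/2,c_1/4\}$, $Z:=\{u:\|u\|\le r\}$ and $X':=2Z$. For $u\in X'$, the map $\theta\mapsto-J_\theta u$ sends $\Theta$ into itself and is a contraction with factor $1/2$. Let $\theta(u)$ be its fixed point, and define the norm
\[
N_u(v):=\|v\|+\eta^{-1}[J_{\theta(u)}v].
\]
If $u,u'\in X'$ and $N_u(u'-u)\le r$, then
\begin{equation}\label{eq:res}
[\theta(u)+J_{\theta(u)}u']=[J_{\theta(u)}(u'-u)]\le\eta .
\end{equation}
So the contraction associated with $u'$ moves $\theta(u)$ by at most $\eta$, and therefore $[\theta(u)-\theta(u')]\le2\eta$. By \eqref{eq:J}, $N_{u'}\le(1+2/c_1)N_u$. Also, $\|\cdot\|\le N_u\le(1+\eta^{-1})\|\cdot\|$. Hence Proposition~\ref{prop:tile} applies, and gives points $u_1,\dots,u_T\in Z$ and a tiling of $Z$ with at most $CT$ tiles.

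To bound $T$, let $\mathbb B$ be the unit ball of $\|\cdot\|$. The matrix $J_{\theta(u_i)}$ maps $\mathbb B$ into the unit ball of $[\cdot]$, which is covered by at most $(3/\eta)^m$ balls of radius $\eta$. The preimage in $\mathbb B$ of one of them has volume at least $(\eta/3)^m\vol\mathbb B$, and its diameter in $N_{u_i}$ is at most $4$. Thus $\vol B_N(u_i,\rho)\ge c\eta^m\vol\mathbb B$. These balls are disjoint and lie in $2r\mathbb B$, so $T\le C\eta^{-m}$.

Translate the tiling by $\xi$. Each tile lies in some $\xi+B_N(u_i,r)\subseteq B(\xi,c_0)$, and we give it the relaxed decision $a:=a_{\theta(u_i)}$. For $\xi'=\xi+u$ in this tile, Taylor's formula, \eqref{eq:res} and \eqref{eq:wnorm} give
\[
|a_h(\xi')|\le|\theta(u_i)+J_{\theta(u_i)}u|+C|u|^\alpha\le\delta\eta/2+C\delta^\alpha\le C\eps .
\]
By Proposition~\ref{prop:stable}(iii), $a_0(\xi')=a^{\lambda^*}(\xi')-\iprod{\lambda^*,a_h(\xi')}\le\psi(\xi')+C\eps$.
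\pfend

Proposition~\ref{prop:count} needs two more lemmas. The first says that $\psi$ behaves like a semiconcave function between points that share a multiplier, however far apart they are.

\begin{lemma}\label{lem:semi}
Let $\xi,\xi'\in X$, $a\in\A(\xi)$ and $\lambda\in\Lambda(\xi)$. If some $\lambda'\in\Lambda(\xi')$ has $|\lambda-\lambda'|\le\eta$, then
\[
\psi(\xi')\le\psi(\xi)+\iprod{\nabla a^\lambda(\xi),\xi'-\xi}+C\eps\big(1+|\xi'-\xi|^2/\delta^2\big).
\]
\end{lemma}

\pf{Proof}
Put $t:=|\xi'-\xi|/\delta$. From $S_{\xi'}(a,\lambda')\ge0$ we get
\[
\psi(\xi')\le a^\lambda(\xi')+2\eta|a_h(\xi')|+\eps .
\]
Lemma~\ref{lem:basic}(a) gives $|a_h(\xi)|\le\delta$, so $\eta|a_h(\xi')|\le\eps(1+Ct)$. By \eqref{eq:taylor},
\[
a^\lambda(\xi')\le\psi(\xi)+\eps+\iprod{\nabla a^\lambda(\xi),\xi'-\xi}+C\eps t^\alpha .
\]
The claim follows because $t$ and $t^\alpha$ are both at most $1+t^2$.
\pfend

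We use the following properties of an o-minimal expansion of the real field \cite[Chapters~1, 3, 4 and~6]{vdd}.
\begin{itemize}
\item A set described by a first-order formula in definable sets is definable.
\item A definable family of nonempty sets has a definable selection.
\item The members of a definable family have a uniformly bounded number of connected components.
\item The image of a subset of $\R^n$ under a definable map into $\R^{n+1}$ has dimension at most $n$, and hence Lebesgue measure zero.
\end{itemize}
The second lemma is a form of Vitushkin's covering bound \cite{yc}. We include its short proof.

\begin{lemma}\label{lem:cover}
Let $q>n$, and let $(G_t)_t$ be a definable family of subsets of a fixed bounded set in $\R^q$, each the graph of a map on a subset of $\R^n$. Then each $G_t$ can be covered by $C\delta^{-n}$ sets of diameter at most $\delta$, with $C$ independent of $t$ and of $\delta\in(0,1]$.
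\end{lemma}

\pf{Proof}
Consider a cubic grid of mesh $\delta/\sqrt q$, and call the affine hull of a face of a grid cube a flat. The projection of $G_t$ on any $n+1$ coordinates is a null set. After a generic translation of the grid, $G_t$ therefore meets no flat of codimension greater than $n$.

For each closed cube that meets $G_t$, choose a face $F$ of least dimension that meets $G_t$, possibly the cube itself. The relative boundary of $F$ misses $G_t$. Hence the relative interior of $F$ contains a whole connected component of the intersection of $G_t$ with the flat of $F$. At most $C\delta^{-n}$ flats of codimension at most $n$ meet the bounded set, and each meets $G_t$ in at most $C$ components. So at most $C\delta^{-n}$ faces are chosen, and each belongs to at most $2^q$ cubes.
\pfend

\pf{Proof of Proposition~\ref{prop:count}(i)}
For each $\xi\in\Xi$, there are $p_0,\dots,p_n\in P(\xi)$ with
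\begin{equation}\label{eq:basis}
\max_{p,p'\in P(\xi)}\iprod{p-p',u}\le2n\max_{k\in[n]}|\iprod{p_k-p_0,u}|,\qquad\forall u\in\R^n.
\end{equation}
Indeed, fix $p_0$, and choose from $P(\xi)-p_0$ a basis of its span with the largest absolute determinant. By Cramer's rule, all elements of $P(\xi)-p_0$ have coordinates in $[-1,1]$ in this basis. If the basis has fewer than $n$ elements, set the remaining $p_k$ equal to $p_0$. For each $k$, record a multiplier $\lambda_k\in\Lambda(\xi)$ such that $p_k=\nabla a^{\lambda_k}(\xi)$ for some $a\in\A(\xi)$.

This choice can be made definably. The set $\{(a(\xi),Da(\xi)):a\in\A\}$ is the closed convex hull of the corresponding set for the maps that generate $\A$. By Carath\'eodory's theorem, it depends definably on $\xi$. Regard $(\eps,\eta)\in(0,1]^2$ as free parameters. Then $\psi(\xi)$, $\Lambda(\xi)$, the admissible pairs $(p_k,\lambda_k)$ and condition \eqref{eq:basis} are all described by first-order formulas in this set and in $(\eps,\eta)$. Definable selection gives a definable family, indexed by $(\eps,\eta)$, of uniformly bounded maps
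\[
\xi\mapsto\big(p_k(\xi),\lambda_k(\xi)\big)_{k=0}^n,\qquad\xi\in\Xi .
\]
By Lemma~\ref{lem:cover}, $\Xi$ splits into at most $C\delta^{-n}$ classes, on each of which $\xi$, every $p_k(\xi)$ and every $\lambda_k(\xi)$ vary by at most $\delta$.

Let $\xi$ and $\xi'$ belong to one class. Since $\delta\le\eta$, Lemma~\ref{lem:semi} applies in both directions, and for every $k$,
\[
\iprod{p_k(\xi'),\xi'-\xi}-C\eps\le\psi(\xi')-\psi(\xi)\le\iprod{p_k(\xi),\xi'-\xi}+C\eps .
\]
The two inner products differ by at most $\delta^2\le\eps$, and the middle term does not depend on $k$. Hence $|\iprod{p_k(\xi)-p_0(\xi),\xi'-\xi}|\le C\eps$. By \eqref{eq:basis}, $\|\xi'-\xi\|_\xi\le C_1$ for a constant $C_1$.

Let $E$ be the set of points $\xi_i$ in one class, assumed nonempty, and put $W:=\conv(E-E)$. By the triangle inequality, $\|v\|_\xi\le2C_1$ for all $v\in W$ and $\xi\in E$. With $t:=\rho/(2C_1)$, the sets $\xi+tW\subseteq B(\xi,\rho)$, $\xi\in E$, are thus disjoint. They lie in one translate of $(1+t)W$. Comparing volumes in the affine hull of $E$ gives $|E|\le(1+1/t)^n$. Summing over the classes proves (i).
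\pfend

\pf{Proof of Proposition~\ref{prop:count}(ii)}
\emph{Step 1: grouping by common multipliers.} For a tuple $\ell=(\lambda_0,\dots,\lambda_m)\in(\R^m)^{m+1}$, let $v(\ell)$ be the volume of its convex hull. Say that $\ell$ \emph{fits} $\xi$ if all $\lambda_k$ lie in $\Lambda_0(\xi)$ and $v(\ell)\ge c_2\vol\Lambda(\xi)$. By John's theorem, $\Lambda_0(\xi)$ contains an ellipsoid whose volume is a fixed fraction of $\vol\Lambda(\xi)$. By affine invariance, we can thus choose $c_2>0$, depending only on $m$, so that the tuples fitting $\xi$ have Lebesgue measure at least $c_2(\vol\Lambda(\xi))^{m+1}$. They satisfy $v(\ell)\le\vol\Lambda(\xi)$, so they have mass at least $c_2$ under the measure
\[
d\nu(\ell):=v(\ell)^{-(m+1)}\,d\ell .
\]

Suppose that $\ell$ fits $\xi$. The barycentric coordinates $\beta_k$ with respect to $\ell$ are ratios of volumes of simplices, so
\begin{equation}\label{eq:bary}
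|\beta_k(\lambda)|\le1/c_2,\qquad\forall\lambda\in\Lambda(\xi).
\end{equation}
As $\Lambda(\xi)$ contains a ball of radius $\eta$, each $\beta_k$ is Lipschitz with constant $1/(c_2\eta)$. Hence the distance $t_k$ from $\lambda_k$ to the affine hull of $\lambda_0,\dots,\lambda_{k-1}$ is at least $c_2\eta$. That hull has codimension $m-k+1$, and $v(\ell)=t_1\cdots t_m/m!$. Integrate over $\lambda_m,\dots,\lambda_0$ in turn, using polar coordinates orthogonal to the hulls. The tuples that fit at least one $\xi_i$ then have $\nu$-mass at most
\[
C\prod_{k=1}^m\int_{c_2\eta}^{\infty}t^{-(m+1)}\,t^{m-k}\,dt\le C\eta^{-m(m+1)/2}.
\]
Let $I_\ell:=\{i\in[T]:\ell\text{ fits }\xi_i\}$. Since $c_2T\le\int|I_\ell|\,d\nu(\ell)$, it suffices to prove $|I_\ell|\le C\delta^{-n}$ for each fixed $\ell$.

\emph{Step 2: disjoint sets in $\R^{2n}$.} For $i\in I_\ell$, define the convex body
\[
P_i:=\conv\{\nabla a^{\lambda_k}(\xi_i):a\in\A(\xi_i),\ 0\le k\le m\}+\{p:|p|\le\eta\},
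\]
and its width $\omega_i(u):=\max_{p,p'\in P_i}\iprod{p-p',u}$. By \eqref{eq:bary}, each element of $P(\xi_i)$ is an affine combination of $m+1$ elements of $P_i$ with bounded coefficients. Also, $\eps|u|/\delta=\eta|u|\le\omega_i(u)$. Therefore $\eps\|u\|_{\xi_i}\le C\omega_i(u)$.

Let $E_i$ be the centered ellipsoid that John's theorem gives for $P_i$. The last inequality shows that $B(\xi_i,\rho)\supseteq\xi_i+c\eps E_i^\circ$, where $E_i^\circ$ is the polar ellipsoid. The product $\vol E_i\cdot\vol E_i^\circ$ depends only on $n$. Hence the sets
\[
\Omega_i:=B(\xi_i,\rho)\times P_i,\qquad i\in I_\ell,
\]
each have volume at least $c\eps^n$. They are pairwise disjoint because their first factors are.

\emph{Step 3: the volume of their union.} Let $(x,p)\in\Omega_i$ and $(x',p')\in\Omega_j$, with $i,j\in I_\ell$. By Proposition~\ref{prop:stable}(i), every $\lambda_k$ lies in $\Lambda(x')$. Apply Lemma~\ref{lem:semi} to $\xi_i$ and $x'$, take convex combinations, and absorb the term $\eta|x'-\xi_i|$ coming from the ball in $P_i$. This gives
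\[
\psi(x')\le\psi(\xi_i)+\iprod{p,x'-\xi_i}+C\eps\big(1+|x'-\xi_i|^2/\delta^2\big).
\]
Since $|x-\xi_i|\le\delta$, Proposition~\ref{prop:stable}(ii) gives $\psi(\xi_i)+\iprod{p,x-\xi_i}\le\psi(x)+3\eps$. Therefore
\[
\psi(x')\le\psi(x)+\iprod{p,x'-x}+C\eps\big(1+|x'-x|^2/\delta^2\big).
\]
Adding the same inequality with the two pairs exchanged, we obtain a constant $C_2\ge1$ with
\begin{equation}\label{eq:mono}
\iprod{p'-p,x'-x}\le C_2\eps\big(1+|x'-x|^2/\delta^2\big).
\end{equation}

Put $\gamma:=2C_2\eps/\delta^2\ge1$, and apply the volume-preserving map $(x,p)\mapsto(x,p-\gamma x)$ to $\bigcup_i\Omega_i$. The second coordinate of the image lies in a ball of radius $C\gamma$. If two image points have the same second coordinate, then $p'-p=\gamma(x'-x)$, and \eqref{eq:mono} forces $|x'-x|\le\delta$. By Fubini's theorem,
\[
c\eps^n|I_\ell|\le\vol\bigcup_{i\in I_\ell}\Omega_i\le C\gamma^n\delta^n\le C\eps^n\delta^{-n}.
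\]
This proves $|I_\ell|\le C\delta^{-n}$.
\pfend

\pf{Proof of Theorem~\ref{thm:main}}
We first construct a tiling of $\Xi$ with at most $C\delta^{-n}\eta^{-\kappa}$ tiles. Each tile will have at most $C$ facets, diameter at most $2\delta$, and a relaxed decision satisfying \eqref{eq:good}.

Let $r$ be the constant of Proposition~\ref{prop:slice}. By \eqref{eq:compare} and Proposition~\ref{prop:stable}(iv), Proposition~\ref{prop:tile} applies to the local norms, with $Z=\Xi$, $X'=X$ and $H=C_0$. It gives points $\xi_1,\dots,\xi_T$ and a tiling of $\Xi$ with at most $CT$ tiles. Each tile lies in a ball $B(\xi_i,r)$. Intersect it with the tiles that Proposition~\ref{prop:slice} provides for this ball, and keep the full-dimensional intersections, which still cover it. The result is a tiling of $\Xi$ with at most $CT\eta^{-m}$ tiles. By Proposition~\ref{prop:count}, this number is at most $C\delta^{-n}\eta^{-m}$ in the tame case and $C\delta^{-n}\eta^{-m(m+3)/2}$ in general.

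If $\kappa=n$, use instead the closed cubes of a grid of mesh $c\eps$ that meet $\Xi$. There are at most $C\eps^{-n}=C\delta^{-n}\eta^{-n}$ of them. For small $c$, a cube containing $\xi\in\Xi$ lies in $B(\xi,c_0)$, by \eqref{eq:compare}. The relaxed decision $a^*$ fixed at $\xi$ satisfies \eqref{eq:good} on this cube, by Lipschitz continuity and Proposition~\ref{prop:stable}(iii).

Next we replace relaxed decisions by feasible ones. Tiles that miss $\Xi$ receive an arbitrary decision. Let $Q$ be a tile that meets $\Xi$, with relaxed decision $a$. Approximate $a$ within $\eps$, uniformly on $X$, by a finite convex combination of the maps that generate $\A$. Let $y\in\Y$ be the same combination of the underlying decisions. The slacks are nonnegative and $\psi\le\phi$, so Assumption~\ref{ass}(a) and \eqref{eq:good} give a constant $C_3$ with
\[
g(y,\cdot)\le\phi+C_3\eps,\qquad h_j(y,\cdot)\le C_3\eps\qquad\text{on }Q\cap\Xi .
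\]
Choose $\xi\in Q\cap\Xi$. For small $\eps$, we have $h_j(\bar y_\xi,\cdot)\le-\sigma+2L\delta\le-\sigma/2$ on $Q$, and $t:=2C_3\eps/\sigma\le1$. The decision $y_Q:=(1-t)y+t\bar y_\xi$ then satisfies
\[
h_j(y_Q,\cdot)\le C_3\eps-t\sigma/2=0,\qquad g(y_Q,\cdot)\le g(y,\cdot)+2Lt\le\phi+C\eps\qquad\text{on }Q\cap\Xi .
\]

We have obtained a polyhedral policy with uniform error at most $C\eps$. For some constant $C_4$, its number of regions is at most
\[
C_4\delta^{-n}\eta^{-\kappa}=C_4\,\eps^{-(n+(\alpha-1)\kappa)/\alpha}.
\]
For large $K$, choose $\eps:=(C_4/K)^{\alpha/(n+(\alpha-1)\kappa)}$ and apply \eqref{eq:risk}.
\pfend

\pf{Proof of Theorem~\ref{thm:lower}}
(i) Put $\kappa:=\min\{n,m\}$, $\Y:=[0,2]^n$ and $U:=(-1,2)^n$. Define
\[
g(y,\xi):=\sum_{j\le\kappa}(y_j-\xi_j)+\sum_{\kappa<j\le n}|y_j-\xi_j|^\alpha,\qquad h_j(y,\xi):=\xi_j-y_j\quad(j\le\kappa),
\]
and let $h_j:=-1$ for $\kappa<j\le m$. This problem is tame, satisfies Assumption~\ref{ass}, and has $\phi=0$.

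If $f(y,\xi)\le t$, then $0\le y_j-\xi_j\le t$ for $j\le\kappa$, and $|y_j-\xi_j|\le t^{1/\alpha}$ for $j>\kappa$. For any $K$ decisions, the set on which $\min_kf(y_k,\cdot)\le t$ therefore has volume at most
\[
K\,t^\kappa(2t^{1/\alpha})^{n-\kappa}\le2^nK\,t^{(n+(\alpha-1)\kappa)/\alpha}.
\]
Choose $t$ so that the right-hand side equals $1/2$. Then $e_K\ge t/2$, which is the claimed bound. For $\alpha=2$, subtracting $\sum_{j>\kappa}\xi_j^2$ from $g$ makes the data affine in $\xi$ and does not change $f-\phi$.

(ii) By Assouad's embedding theorem \cite{assouad}, for $\alpha\in(0,1)$ there are $d$, $c>0$ and a map $\Phi:\Xi\to\R^d$ with
\[
c|\xi-\xi'|^\alpha\le|\Phi(\xi)-\Phi(\xi')|\le|\xi-\xi'|^\alpha,\qquad\forall\xi,\xi'\in\Xi .
\]
For $\alpha=1$, take the identity. Let $\Y$ be a closed ball containing $\Phi(\Xi)$, and put $g(y,\xi):=|y-\Phi(\xi)|$. This objective is convex in $y$ and uniformly $\alpha$-H\"older in $\xi$, and $\phi=0$. The set $\{\xi:g(y,\xi)\le t\}$ has diameter at most $(2t/c)^{1/\alpha}$, and hence volume at most $Ct^{n/\alpha}$. Choosing $t$ with $CKt^{n/\alpha}=1/2$ gives $e_K\ge t/2$.

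(iii) Take $\Y:=[0,n+1]$, $g(y,\xi):=y$ and $h_1(y,\xi):=\xi_1+\dots+\xi_n-y$. Then $\phi(\xi)=\xi_1+\dots+\xi_n$. Some region is a box of volume at least $1/K$. By the inequality of arithmetic and geometric means, its side lengths sum to at least $nK^{-1/n}$. The policy is constant on the interior of this box. If its error is finite, this constant is at least the supremum of $\phi$ there. The error is then at least the oscillation of $\phi$ on the box, which is the sum of the side lengths.
\pfend

\pf{Proof of Corollary~\ref{cor:active}}
Fix $\xi_0\in\Xi$, and put $I:=I(\xi_0)$. Suppose that $y\in\Y$ satisfies $g(y,\xi_0)\le\phi(\xi_0)$ and $h_j(y,\xi_0)\le0$ for $j\in I$. We claim that $h_j(y,\xi_0)<0$ for all $j\notin I$. Otherwise, the segment from an optimal decision to $y$ contains a point at which $\max_{j\notin I}h_j(\cdot,\xi_0)=0$. By convexity, this point is feasible and optimal, which contradicts the definition of $I$.

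The function $\phi$ is upper semicontinuous on $\Xi$. Indeed, mixing an optimal decision with a strictly feasible one gives a nearly optimal decision that remains feasible nearby. Consequently, there are a neighborhood $O$ of $\xi_0$ in $\Xi$ and a number $\eps_0>0$ such that, for $\xi\in O$ and $y\in\Y$,
\begin{equation}\label{eq:drop}
g(y,\xi)\le\phi(\xi)+\eps_0\ \text{ and }\ h_j(y,\xi)\le0\ \ \forall j\in I\quad\Longrightarrow\quad h_j(y,\xi)\le0\ \ \forall j\in[m].
\end{equation}
If not, compactness of $\Y$ would give a convergent sequence of counterexamples whose limit contradicts the claim.

By compactness of $\Xi$, there is a fixed cubic grid such that each nonempty set $\Xi\cap Q$, with $Q$ a closed grid cube, lies in one such neighborhood. On $\Xi\cap Q$, keep only the constraints in the corresponding set $I$. The reduced problem satisfies Assumption~\ref{ass}, is tame if the original one is, and has value at most $\phi$. Divide the $K$ regions equally among these finitely many cubes, and apply Theorem~\ref{thm:main} to each reduced problem. For large $K$, \eqref{eq:drop} shows that the resulting decisions satisfy all $m$ constraints on their regions. The full-dimensional intersections of the tiles with their cubes form the required tiling of $\Xi$.
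\pfend

\pf{Proof of Corollary~\ref{cor:two}}
Restricting the recourse cannot lower the optimal value, so $z_K\ge z^\star$. Use $x^\star$ together with the policy $\pi_K$ that Theorem~\ref{thm:main} gives for its recourse problem. Then $z_K-z^\star\le\mathcal R_\Xi(\phi_{\pi_K})-\mathcal R_\Xi(\phi_{x^\star})$, and Theorem~\ref{thm:main} bounds the right-hand side.
\pfend

\end{document}
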